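# Active Damping of DC Networks with Constant Power Loads: The Least Energy Reserve for a Narrow Voltage Band

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading order for a narrow voltage band, the least energy reserve with which shunt dampers can keep a DC network inside the band under arbitrary variations of its constant power loads. The network has one source voltage $E$, resistive-inductive lines, any topology, and a damper at every bus. If the lines share a time constant, the least reserve is $E\Phi+O(1)$ as $E$ grows with the rated currents and the voltage tolerance $\alpha$ fixed. Here $\Phi$ is given explicitly by an obstacle problem on the graph. In the same regime we find the optimal trade-off between reserve and standing dissipation. For arbitrary lines, the least reserve is asymptotic to $E/\alpha$ times the least magnetic energy that carries the rated currents, when $\alpha$ is large compared with resistive effects and small compared with $E$. The lower bound covers centralized controllers. It is matched by a decentralized high-gain law for lossless averaged converters with small inductors. This law respects the duty-cycle limits and brings the network to equilibrium whenever the loads stop changing.

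## 1. Introduction

A tightly regulated electronic load behaves as a Constant Power Load (CPL). Combined with the inductance of the lines, it can make a DC network oscillate or collapse (Middlebrook, 1976; Emadi et al., 2006). One remedy is to add capacitance, and sufficient amounts for networks of unknown topology are given in (Cavanagh et al., 2018). Another is to connect a controlled converter, called a *shunt damper*, in parallel with the load (Carmeli et al., 2012; Zhang et al., 2013).

For one line and one unknown constant load, Machado et al. (2018) designed an adaptive shunt damper that stabilizes the network locally, almost up to the limit of existence of equilibria. An observer-based version appears in (Machado et al., 2021). The 2018 design holds the steady-state line current fixed and dissipates whatever the load does not consume. In its numerical example the damper burns 380 W while the load takes 100 W. That paper leaves open the region of attraction, the efficiency, and the case of networks with many CPLs.

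These questions are all governed by the energy available to the dampers, and saving energy storage is the reason for preferring a damper to a capacitor. We therefore ask: *what is the least energy reserve with which any dampers can protect a network against every load variation, and how much communication does it take to achieve it?*

The closest earlier work treats a single device or a prescribed class of controllers. Power buffers were introduced in (Logue and Krein, 2001) and optimized for one load in (Weaver and Krein, 2009). The charge lost while one inductor current slews is a classical limit in voltage regulators; see (Peterchev and Sanders, 2006). Jensen et al. (2026) bound the capacity of one buffer for arbitrary load waveforms under a given control law. For networks, Nasirian et al. (2017) let buffers assist each other by communication, with smaller storage as one aim. Decentralized stability or safety guarantees are given in (Cucuzzella et al., 2019; Monir et al., 2026; Sun et al., 2026). Least buffer sizes against bounded unknown demands were studied by Blanchini et al. (1997) for inventory networks, where flows are commanded directly. We know of no result that identifies the least reserve of an inductive network over all controllers.

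Our main contribution is a pair of explicit bounds on this reserve, for meshed networks with a damper at every bus (Proposition 8). The bounds agree to leading order in the two narrow-band regimes described in the abstract (Corollary 9). To that order, communication saves no storage, and no load pattern is more demanding than a simultaneous step. For lines with a common time constant, we also find the best use of a budget of standing losses (Proposition 10). For such lines the controller works, with a suitable band and a finite reserve, for every power rating strictly inside the limit of existence of equilibria.

Section 2 formulates the problem and Section 3 describes the dampers. Section 4 contains the main results and their proofs. An example is worked out in Section 5, and Section 6 lists open problems.

*Notation.* Inequalities, quotients and absolute values of vectors are componentwise. We write $[x]$ for the diagonal matrix built from $x$, $\mathbf 1$ for the vector of ones, $x_\pm=\max(\pm x,0)$, and $\operatorname{spr}$ for the spectral radius.

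## 2. Problem Formulation

### 2.1 Description of the open-loop system

Consider a connected graph with buses $1,\dots,n$ and a source node $0$ held at voltage $E$. Line $e$ has resistance $r_e>0$ and inductance $L_e>0$, collected in diagonal matrices $R$ and $L$. Let $B$ be the incidence matrix without its source row, with entry $+1$ where a line enters a bus. The line currents $i$ and bus voltages $v$ satisfy

$$
L\frac{di}{dt}=-Ri+B^\top(E\mathbf 1-v),\qquad
C_k\dot v_k=I_k-\frac{P_k}{v_k}-j_k,\qquad I:=Bi. \tag{1}
$$

Here $C_k>0$ is the bus capacitance, $P_k$ is the load power, and $j_k$ is the damper current, which is zero in open loop.

The matrix $K:=BL^{-1}B^\top$ is positive definite and has nonpositive off-diagonal entries. Moreover $K\mathbf 1\ge0$, and $K^{-1}$ is entrywise nonnegative. Given a vector $D>0$ of *rated currents*, set

$$
\varphi:=K^{-1}D,\qquad \bar\varphi:=\max_k\varphi_k,\qquad W:=\tfrac12D^\top\varphi .
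$$

The number $W$ is the least magnetic energy $\frac12 i^\top Li$ among line currents with $Bi=D$.

Fix a tolerance $\alpha>0$ and a rate $\rho\ge0$. The *voltage band* is

$$
V_k:=E-\alpha-\rho\varphi_k\ \le\ v_k\ \le\ \bar V:=E+\alpha, \tag{2}
$$

where we assume $V>0$. A load is *admissible* if it is measurable and $0\le P_k(t)\le V_kD_k$. Two choices of $\rho$ are of interest.

- **Homogeneous case.** All ratios $r_e/L_e$ are equal, and $\rho$ is their value. Then $\rho\varphi$ is the static voltage drop at rated current, so (2) is the static range widened by $\alpha$ on both sides.
- **Flat band.** The lines are arbitrary and $\rho=0$, so (2) reads $|v_k-E|\le\alpha$.

For any $\rho$, equation (1) gives

$$
\dot I=-\rho I+K(E\mathbf 1-v)+f,\qquad f:=B(\rho\,\mathrm{Id}-L^{-1}R)\,i. \tag{3}
$$

The term $f$ is the output of an exponentially stable linear system with input $I$. Indeed, let $X:=L^{-1}B^\top K^{-1}$. The loop current $\iota:=i-XI\in\ker B$ obeys

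$$
\dot\iota=-(\mathrm{Id}-XB)L^{-1}R(\iota+XI),
$$

and for $I=0$ the derivative of $\frac12\iota^\top L\iota$ is $-\iota^\top R\iota$.

Let $\Gamma_{kl}$ be the peak-to-peak gain from $I_l$ to $f_k$. Starting from a steady state, a bound $|I|\le\pi$ implies $|f|\le\Gamma\pi$. The same implication holds for upper limits from any initial state. Define

$$
\begin{gathered}
M:=K^{-1}(\rho\,\mathrm{Id}+\Gamma),\qquad
\delta:=\alpha+\rho\bar\varphi,\qquad
\gamma:=\max_e|\rho-r_e/L_e|,\\
\mu_+:=\|K^{-1}\Gamma D\|_\infty,\qquad
\mu_-:=2\gamma\ell\bar\varphi\,\delta/\alpha,
\end{gathered}
$$

where $\ell$ is the largest number of lines in a simple path starting at the source. In the homogeneous case $f=0$ and $\mu_+=\mu_-=0$.

### 2.2 Equilibrium analysis of the open-loop system

In steady state $E\mathbf 1-v=ZI$, where $Z:=(BR^{-1}B^\top)^{-1}$. By (3), $0\le Z\le M$ entrywise, and $Z=M$ in the homogeneous case. The controller design uses the following hypothesis.

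**Assumption A.** $\mu_+<\alpha$ and $\operatorname{spr}([D/V]M)<1$.

**Proposition 1.**

(a) *Under Assumption A, every constant admissible load has exactly one open-loop equilibrium in the band. Its voltage satisfies $E\mathbf 1-MD\le v^*\le E\mathbf 1$.*

(b) *In the homogeneous case, let $\bar P>0$, and suppose that $\beta_0\bar P$ admits an equilibrium with positive voltages for some $\beta_0>1$. Then there are $\alpha>0$ and $D>0$ such that $[V]D=\bar P$ and Assumption A holds.*

*Proof.* (a) Since $E\mathbf 1-MD>V$, the map $v\mapsto E\mathbf 1-Z(P/v)$ sends the stated box into itself, so it has a fixed point. The currents of two equilibria in the band satisfy $|I-I'|\le[D/V]M|I-I'|$, and hence coincide.

(b) Choose $\alpha>0$ so small that $P^\circ:=\beta_0(1-\alpha/E)^2\bar P>\bar P$. By scaling, some $v^\circ>0$ solves $v^\circ=(E-\alpha)\mathbf 1-Z(P^\circ/v^\circ)$. The map $v\mapsto(E-\alpha)\mathbf 1-Z(\bar P/v)$ preserves the box between $v^\circ$ and $(E-\alpha)\mathbf 1$. Let $V$ be a fixed point and put $D:=\bar P/V$, which is consistent with (2). Then

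$$
V-v^\circ=Z(P^\circ/v^\circ-\bar P/V)>Z[D/V](V-v^\circ)\ge0,
$$

so $\operatorname{spr}([D/V]Z)=\operatorname{spr}(Z[D/V])<1$. $\square$

### 2.3 Control objectives

We allow the dampers to be any devices that contain no energy source and exchange energy only through the lines. Thus the energy $H_k$ stored at bus $k$, including that of $C_k$, satisfies

$$
\dot H_k\le v_kI_k-P_k. \tag{4}
$$

Their controller may be nonlinear and centralized, and may measure every state and every present load. The system starts at the closed-loop equilibrium of some constant admissible load, and is then subjected to an arbitrary admissible load. The *reserve* $S_k$ is the difference between the supremum and the infimum of $H_k$ over all such motions. The objectives are the following.

- **CO1.** Keep all voltages in the band (2) at all times.
- **CO2.** Whenever the load becomes constant, converge to a stable equilibrium at which the dampers draw no current.
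- **CO3.** Minimize the total reserve $\sum_kS_k$.

We denote by $S^\star$ the infimum of the total reserve over all designs that meet CO1 and CO2.

## 3. Augmented Circuit Model

Our design places at each bus the two-switch converter used by Machado et al. (2018), with its parasitic losses neglected. The averaged model is

$$
L_k^d\,\frac{dj_k}{dt}=v_k-u_kv_k^d,\qquad C_k^d\,\dot v_k^d=u_kj_k, \tag{5}
$$

where $v_k^d>0$ is the voltage of the damper capacitor and $u_k\in[0,1]$ is the duty cycle. No limit is imposed on $j_k$. For this circuit

$$
H_k=\tfrac12C_kv_k^2+\tfrac12L_k^dj_k^2+\tfrac12C_k^d(v_k^d)^2,
$$

and (4) holds with equality.

## 4. Main Results

We begin with a static problem that describes how buses compete for current after a load step. It yields first a lower bound on the reserve, and then the sizing of a decentralized controller. Comparing the two gives the least reserve.

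### 4.1 Allocation of the reserve

For a set $A$ of buses, define $w^A$ by $w^A_k=1$ on $A$ and $(Kw^A)_k=0$ off $A$, and put $c_A:=\mathbf 1^\top Kw^A$. In particular $w^\emptyset=0$. Starting from $y(0)=0$, construct a piecewise linear path for $s\ge0$ by

$$
g(s):=D-Ky(s),\qquad A(s):=\{k:g_k(s)>0\},\qquad \frac{dy}{ds}=w^{A(s)}. \tag{6}
$$

Write $w(s):=w^{A(s)}$, $c(s):=c_{A(s)}$ and $G(s):=\mathbf 1^\top g(s)$.

Physically, each bus lowers its voltage until it receives its rated current. The variable $s$ is the flux applied so far, and $g_k$ is the current still missing at bus $k$. Mathematically, (6) is the pivoting solution of an obstacle problem with an M-matrix. The method and the comparison behind part (b) below are classical (Chandrasekaran, 1970; Cottle and Veinott, 1972).

**Proposition 2.**

(a) *The vectors $g$ and $w$ are nonincreasing, with $0\le g\le D$, $0\le w\le\mathbf 1$ and $Kw\ge0$. They vanish for $s\ge\bar\varphi$, which is reached after at most $n$ segments.*

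(b) *If $x\le s\mathbf 1$, $Kx\le D$ and $x_k=s$, then $(Kx)_k\ge D_k-g_k(s)$.*

(c) *For every set $A$ we have $D^\top w^A-sc_A\le g(s)^\top w^A\le G(s)$, with equalities for $A=A(s)$.*

(d) $\int_0^\infty G\,ds=\int_0^\infty s\,c\,ds=W$ *and* $\int_0^\infty D^\top w\,ds=2W$.

*Proof.* We use the maximum principle: if $p\le0$ on $A$ and $Kp\le0$ off $A$, then $p\le0$. It follows from $p_+^\top Kp_+\le p_+^\top Kp\le0$.

(a) The principle shows that $0\le w^A\le\mathbf 1$ and that $w^A$ increases with $A$. For $k\in A$ we have $(Kw^A)_k\ge(K\mathbf 1)_k\ge0$. Also $c_A=(w^A)^\top Kw^A>0$ if $A\neq\emptyset$. Hence $dg/ds=-Kw$ is nonpositive and vanishes off $A(s)$, and each segment ends when some bus leaves $A(s)$. Throughout, $y(s)\le s\mathbf 1$, with equality on $A(s)$. The last segment ends with $y=\varphi$, and therefore at $s=\bar\varphi$.

(b) The principle, applied with $A=A(s)$, gives $p:=x-y(s)\le0$. Since $x_k=s\ge y_k(s)$, we have $p_k=0$, and so $(Kp)_k\ge0$.

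(c) Use the identity $D^\top w^A-sc_A=g^\top w^A+(y-s\mathbf 1)^\top Kw^A$.

(d) Integrate the identities $\frac{d}{ds}\frac12g^\top K^{-1}g=-G$, $\frac{d}{ds}(sG)=G-sc$ and $dy/ds=w$. $\square$

Let $\tau(t):=\int_0^te^{\rho t'}dt'$. For $a>0$ define the charges

$$
Q_k(a):=\int_0^\infty e^{-\rho t}g_k(a\tau(t))\,dt=\int_0^\infty\frac{a\,g_k(s)}{(a+\rho s)^2}\,ds,\qquad \Phi(a):=\sum_kQ_k(a). \tag{7}
$$

They are computed by solving at most $n$ linear systems. Integration by parts and Proposition 2(d) give

$$
\Phi(a)=\int_0^{\bar\varphi}\frac{s\,c(s)}{a+\rho s}\,ds,\qquad \frac{W}{a+\rho\bar\varphi}\le\Phi(a)\le\frac Wa. \tag{8}
$$

### 4.2 A lower bound for all controllers

**Proposition 3.** *Every design satisfying (4), CO1 and CO2 has*

$$
\sum_kS_k\ \ge\ E\,\Phi(\alpha+\mu_-)-\frac{2\delta}{\alpha}\Big(1+\frac{\ell\delta}{\alpha}\Big)W. \tag{9}
$$

*Proof.* Start at the zero-load equilibrium, where $i=0$, and apply $P=[V]D$ for $t\ge0$. Put

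$$
s(t):=(\alpha+\mu_-)\tau(t),\qquad \omega(t):=w(s(t)),\qquad \omega_0:=0 .
$$

Then $s\ge\alpha t$ and $\dot s\ge\alpha$, and $\omega$ vanishes for $t\ge\bar\varphi/\alpha$. Each $\omega_k$ is a nonnegative combination of indicators of intervals $[0,t)$, with coefficients summing to at most one. By (4), the integral of $P_k-v_kI_k$ over any such interval is at most $S_k$. Hence

$$
\sum_kS_k\ge\int_0^\infty\sum_k\omega_k(P_k-v_kI_k)\,dt. \tag{10}
$$

For a line $e$ from $l$ to $k$, write $\Delta_e\omega:=\omega_k-\omega_l$. The flow $\Delta_e\omega/L_e$ has no directed cycle and delivers $K\omega\ge0$ to the buses. It therefore decomposes into simple paths from the source, of total weight $c=c(s(t))$. This gives $\sum_e|\Delta_e\omega|/L_e\le\ell c$. The band gives $|i_e(t')|\le2\delta t'/L_e$, so

$$
\sum_e|\Delta_e\omega(t)|\,|i_e(t')|\le2\delta\ell\,t\,c,\qquad 0\le t'\le t. \tag{11}
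$$

Next, with $v_0:=E$,

$$
\sum_k\omega_kv_kI_k=\sum_e(\Delta_e\omega)\,v_l\,i_e-\sum_e\omega_k\,(v_l-v_k)\,i_e .
$$

The quantity $(v_l-v_k)i_e=r_ei_e^2+\frac d{dt}\frac12L_ei_e^2$ has a nonnegative integral over every interval $[0,t)$. The last sum therefore has a nonnegative integral. By (11) and $|v_l-E|\le\delta$, the first sum on the right is at most $E\omega^\top I+2\delta^2\ell tc$. Since $P\ge(E-\delta)D$, we obtain

$$
\sum_kS_k\ge E\int_0^\infty\omega^\top(D-I)\,dt-\delta\int_0^\infty\omega^\top D\,dt-2\delta^2\ell\int_0^\infty tc\,dt .
$$

By Proposition 2(d), the last two integrals are at most $2W/\alpha$ and $W/\alpha^2$.

To bound the first integral, write (3) as

$$
\frac{d}{dt}(D-I)=-\rho(D-I)-K(E\mathbf 1-v-\rho\varphi)-f .
$$

The band gives $E\mathbf 1-v-\rho\varphi\le\alpha\mathbf 1$. For $t'\le t\le\bar\varphi/\alpha$, inequality (11) gives $|\omega(t)^\top f(t')|\le\mu_-c$. Variation of constants, $K\omega\ge0$ and Proposition 2(c) now yield

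$$
e^{\rho t}\,\omega(t)^\top(D-I(t))\ \ge\ \omega(t)^\top(D-I(0))-s(t)c\ =\ G(s(t))-\omega(t)^\top I(0). \tag{12}
$$

Since $I(0)=0$, definition (7) shows that the first integral is at least $\Phi(\alpha+\mu_-)$. $\square$

**Remark.** In the homogeneous case, the dependence on $\ell$ disappears for designs with $I_k\ge-D_k$, that is, when no bus returns more than its rated current. Indeed, then $P_k-v_kI_k\ge\bar V(D_k-I_k)-4\delta D_k$, and (10) and (12) give $\sum_kS_k\ge\bar V\Phi(\alpha)-8\delta W/\alpha$. The design below belongs to this class.

### 4.3 Design of a decentralized control law

Assumption A is in force in Sections 4.3 and 4.4. For later use we allow a known minimum load. Fix $b\ge0$ with $\bar Vb\le[V]D$, and consider loads satisfying

$$
\bar Vb_k\le P_k(t)\le V_kD_k. \tag{13}
$$

The problem of Section 2 is the case $b=0$. Put $\hat D:=D-b>0$, and let $\hat g,\hat G,\hat Q$ be the objects of Section 4.1 built from $\hat D$ instead of $D$.

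Choose slopes $m_k>0$ such that

$$
m_k\hat D_k>\bar V\,\hat Q_k(\alpha-\mu_+),\qquad
\operatorname{spr}\big([D/V]M+2[D/m]K^{-1}\big)<1. \tag{14}
$$

All sufficiently large $m$ qualify. By continuity, there is $a\in(0,\alpha-\mu_+)$ with $m_k\hat D_k>\bar V\hat Q_k(a)$ for all $k$. Choose a vector $F>\Gamma D$ with $a+\|K^{-1}F\|_\infty<\alpha$. The two voltage levels

$$
\nu^-:=(E-a)\mathbf 1-\rho\varphi-K^{-1}F,\qquad \nu^+:=(E+a)\mathbf 1+K^{-1}F
$$

then lie strictly inside the band.

Let $\eta>0$ be a small parameter, and let $\kappa:=\kappa_0/\eta^2$ for a fixed $\kappa_0>0$. Measure the stored energy from an offset,

$$
z_k:=H_k-\big(\tfrac12C_k+2C_k^d\big)\bar V^2-2\eta m_k\hat D_k .
$$

With $\operatorname{sat}$ denoting saturation to $[-1,1]$, the control law is

$$
\begin{aligned}
\sigma_k&:=z_k+m_k(I_k-D_k),\\
\nu_k&:=\frac{\nu_k^++\nu_k^-}{2}+\frac{\nu_k^+-\nu_k^-}{2}\operatorname{sat}\Big(\frac{\sigma_k}{\eta m_k\hat D_k}\Big),\\
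\psi_k&:=\kappa^2C_k(v_k-\nu_k)-2\kappa j_k,\\
u_k&:=(v_k-L_k^d\psi_k)/v_k^d .
\end{aligned} \tag{15}
$$

Thus a bus lowers its voltage reference $\nu_k$ when it draws too little current for its state of charge, and raises it in the opposite case. The law is static and uses only $I_k,v_k,j_k,v_k^d$. Network data enter only through constants computed off-line.

As long as $v_k^d>0$, the closed loop consists of (1) and

$$
\frac{dj_k}{dt}=\psi_k,\qquad \dot z_k=v_kI_k-P_k .
$$

These equations do not involve $L_k^d$ or $C_k^d$. We analyze them first and then check $v_k^d$ and $u_k$. The tracking error $\epsilon:=v-\nu$ and the scaled current $p_k:=j_k/(\kappa C_k)$ satisfy

$$
\frac d{dt}\begin{bmatrix}\epsilon_k\\p_k\end{bmatrix}
=\kappa\begin{bmatrix}0&-1\\1&-2\end{bmatrix}\begin{bmatrix}\epsilon_k\\p_k\end{bmatrix}
+\begin{bmatrix}(I_k-P_k/v_k)/C_k-\dot\nu_k\\0\end{bmatrix}, \tag{16}
$$

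whose matrix is Hurwitz.

At a closed-loop equilibrium, $j=0$ and $v=\nu$. By Proposition 1(a), each constant load in (13) has exactly one such equilibrium, and

$$
\nu^-+a\mathbf 1\le v^*\le\nu^+-a\mathbf 1,\qquad b\le I^*\le D,\qquad|\sigma_k^*|<\eta m_k\hat D_k. \tag{17}
$$

Set $D^+:=D+3\eta\hat D$, $D^-:=b-3\eta\hat D$ and $\lambda:=1+6\eta$, so that $D^+-D^-=\lambda\hat D$. We take $\eta$ small enough that $m_k\hat D_k\ge\bar V\hat Q_k(a/\lambda)$. Call a time interval *regular* if the band (2) holds on it and

$$
D^-\le I\le D^+,\qquad|f-K\epsilon|\le F-3\eta\rho\hat D .
$$

On a regular interval, (3) gives

$$
\begin{aligned}
\dot I&\ge\rho(D^+-I)+K\xi, &\xi&:=a\mathbf 1+\nu^--\nu\le a\mathbf 1,\\
-\dot I&\ge\rho(I-D^-)+K\xi', &\xi'&:=a\mathbf 1+\nu-\nu^+\le a\mathbf 1 .
\end{aligned} \tag{18}
$$

The two lines have the same form. Each of the next two propositions therefore has a *mirror image*, in which $(I_k,d,D_k^+,\nu_k^-)$ is replaced by $(-I_k,-d,-D_k^-,\nu_k^+)$.

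The first proposition explains why communication is unnecessary. A bus at its lower voltage level closes any current gap, in relative terms, at least as fast as in the simultaneous step, whatever the other loads do.

**Proposition 4.** *Let $\nu_k=\nu_k^-$ on a regular interval $[t_0,t_0+h]$. Then $h\le T:=\lambda\bar\varphi/a$, and for every $d\le D_k^+$,*

$$
\big(d-I_k(t_0+h)\big)_+\le\big(d-I_k(t_0)\big)_+\;e^{-\rho h}\,\frac{\hat g_k(a\tau(h)/\lambda)}{\hat D_k}. \tag{19}
$$

*Consequently $I_k$ is nondecreasing on the interval, and*

$$
\bar V\int_{t_0}^{t_0+h}(d-I_k)_+\,dt\le m_k\big(d-I_k(t_0)\big)_+ . \tag{20}
$$

*Proof.* Put $x:=\lambda^{-1}\int_0^he^{\rho t}\xi(t_0+t)\,dt$ and $s:=a\tau(h)/\lambda$. Then $x\le s\mathbf 1$ and $x_k=s$. Integration of (18) gives

$$
0\le e^{\rho h}\big(D^+-I(t_0+h)\big)\le D^+-I(t_0)-\lambda Kx. \tag{21}
$$

Hence $Kx\le\hat D$. This implies $x\le\varphi$, and so $h\le T$. By Proposition 2(b) it also implies $(Kx)_k\ge\hat D_k-\hat g_k(s)$. Since $D_k^+-d\ge0$, row $k$ of (21) yields

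$$
e^{\rho h}\big(d-I_k(t_0+h)\big)\le d-I_k(t_0)-\lambda\hat D_k\Big(1-\frac{\hat g_k(s)}{\hat D_k}\Big).
$$

Now (19) follows from $(d-I_k(t_0))_+\le\lambda\hat D_k$. Monotonicity follows by applying (19) on subintervals, with $d$ equal to the initial current. Integrating (19) and using (7) gives (20). $\square$

**Proposition 5.** *Let $d\le D_k^+$ be a constant, and let $\chi$ be absolutely continuous on a regular interval. Suppose that $\dot\chi\ge v_k(I_k-d)$, and that $\nu_k=\nu_k^-$ whenever $\chi<m_k(d-I_k)$. Then every subinterval longer than $T$ contains a time $t_1$ at which*

$$
\chi\ge m_k(d-I_k). \tag{22}
$$

*After any time $t_1$ at which (22) holds, $\chi_-(t)\le\chi_-(t_1)\,e^{-V_k(t-t_1)/m_k}$.*

*Proof.* The first assertion follows from the bound $h\le T$.

For the second, we claim that (22) holds at every $t>t_1$ with $\chi(t)<0$. Suppose not, and let $t_0<t$ be the last time at which it holds. Then (22) is an equality at $t_0$, and $\nu_k=\nu_k^-$ on $[t_0,t]$. If $\chi(t_0)\ge0$, inequality (20) gives $\chi(t)\ge0$, a contradiction. If $\chi(t_0)<0$, then $I_k(t_0)>d$, so both $I_k$ and $\chi$ are nondecreasing on $[t_0,t]$. Then (22) holds at $t$, again a contradiction.

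By the claim, $\dot\chi\ge-V_k\chi/m_k$ at almost every time with $\chi<0$. This gives the estimate. $\square$

**Proposition 6.** *Let $\eta$ be sufficiently small, and then let the $L_k^d$ be sufficiently small. For any $C_k^d>0$, start the closed loop at one of the equilibria (17) and apply any load satisfying (13). Then the solution exists on $[0,\infty)$, this interval is regular, $0<u_k<1$, and*

$$
-\eta m_k\hat D_k\le z_k\le(1+\eta)m_k\hat D_k. \tag{23}
$$

*In particular, CO1 holds with $S_k\le(1+2\eta)m_k\hat D_k$.*

*Proof.* Consider the maximal initial interval on which (2) and $D^-\le I\le D^+$ hold. There $|f|\le\lambda\Gamma D$, and $\dot\sigma$ is bounded independently of $\eta\le1$ and of the load. The input of (16) is therefore $O(1/\eta)$. Since $\epsilon(0)=p(0)=0$, it follows that

$$
\|\epsilon\|+\|p\|=O\big(1/(\kappa\eta)\big)=O(\eta). \tag{24}
$$

Because $F>\Gamma D$, the interval is regular for small $\eta$. Moreover $v=\nu+\epsilon$ stays a positive distance away from the edges of the band.

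By (13) we have $b_k\le P_k/v_k\le D_k$. Apply Proposition 5 with $\chi=z_k+\eta m_k\hat D_k$ and $d=D_k$. Apply its mirror image with $\chi=(1+\eta)m_k\hat D_k-z_k$ and $d=b_k$. In both cases (17) shows that we may take $t_1=0$ and that $\chi(0)\ge0$. This proves (23).

If $I_k\ge D_k+2\eta\hat D_k$, then (23) forces $\nu_k=\nu_k^+$, so $I_k$ cannot increase. Likewise, $I_k$ cannot decrease when $I_k\le b_k-2\eta\hat D_k$. Thus $I$ stays a positive distance away from $D^\pm$. All states are bounded, and the maximal interval is $[0,\infty)$.

Finally, (24) bounds $j_k$ and $\psi_k$ independently of the load and of $L_k^d$. Choose $L_k^d$ so that $L_k^d|\psi_k|<V_k$ and $\frac12L_k^dj_k^2<\eta m_k\hat D_k$. The definition of $z_k$ and (23) then give $v_k^d>2\bar V$. The numerator of $u_k$ in (15) lies in $(0,2\bar V)$, so $0<u_k<1$. $\square$

### 4.4 Convergence for an unknown constant load

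**Proposition 7.** *In the setting of Proposition 6, with $\eta$ reduced if necessary, the equilibrium of every constant load in (13) is asymptotically stable. It attracts every state that can be reached under a load history satisfying (13). Thus CO2 holds.*

*Proof.* Let the load be constant from some time on, and let tildes denote deviations from its equilibrium. The symbol $\lesssim$ hides constants independent of $\eta$ and of the load. By (14) and Perron–Frobenius theory, there are $\pi>0$ and $\theta<1$ such that the positive vectors

$$
\pi':=[D/V]M\pi,\qquad \pi'':=[D/m]K^{-1}\pi
$$

satisfy $\pi'+2\pi''\le\theta\pi$. Define

$$
\Lambda:=\limsup_{t\to\infty}\max_k\frac{|\tilde I_k|}{\pi_k},\qquad
N_\nu:=\limsup_{t\to\infty}\|\tilde\nu\|,\qquad
N_\epsilon:=\limsup_{t\to\infty}\|(\epsilon,p)\| .
$$

We show that these numbers vanish by a small-gain argument, in the manner of Jiang et al. (1994).

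*Step 1: the currents approach the equilibrium.* We have $\dot z_k=v_k\tilde I_k+I_k^*\tilde v_k$. Set $\zeta:=\tilde z+[I^*]K^{-1}\tilde I$. By (3), the term in $\tilde v$ cancels from its derivative:

$$
\dot\zeta_k=v_k(\tilde I_k-\varrho_k),\qquad \varrho:=[I^*/v]K^{-1}(\rho\tilde I-\tilde f). \tag{25}
$$

For any $\Lambda_1>\Lambda$, we eventually have

$$
|\varrho_k|\le\Lambda_1\pi_k',\qquad|\zeta_k-\tilde z_k|\le m_k\Lambda_1\pi_k''. \tag{26}
$$

Put $d:=I_k^*+\Lambda_1\pi_k'$. If $d>D_k^+$, then $\tilde I_k\le\Lambda_1\theta\pi_k$ already. Otherwise let

$$
\chi:=\zeta_k+m_k\big(\Lambda_1\pi_k'+\Lambda_1\pi_k''+2\eta\hat D_k\big).
$$

Then $\dot\chi\ge v_k(I_k-d)$. Also, $\chi<m_k(d-I_k)$ implies $\tilde\sigma_k<-2\eta m_k\hat D_k$, and hence $\nu_k=\nu_k^-$ by (17). Proposition 5 gives $\liminf\chi\ge0$, so

$$
\liminf_{t\to\infty}\tilde z_k/m_k\ge-\Lambda_1\theta\pi_k-2\eta\hat D_k .
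$$

For large times, the inequality $\tilde I_k\ge\Lambda_1\theta\pi_k+5\eta\hat D_k$ therefore forces $\nu_k=\nu_k^+$. By the mirror image of Proposition 4, this lasts at most $T$, and $I_k$ does not increase meanwhile. So $\tilde I_k$ eventually remains at or below that level.

The lower estimate is symmetric. Letting $\Lambda_1\downarrow\Lambda$, we find $(1-\theta)\Lambda\lesssim\eta$.

*Step 2: the saturations stop acting.* Regard $\tilde\nu_k$ as a function of $\tilde\sigma_k$, and set

$$
\Psi:=\sum_k\frac1{m_k}\int_0^{\tilde\sigma_k}\tilde\nu_k(x)\,dx\ \ge\ \eta\sum_k\frac{\hat D_k\,\tilde\nu_k^2}{\nu_k^+-\nu_k^-}. \tag{27}
$$

If $\|\tilde\nu\|<a$, then by (17) no saturation is active, and equality holds in (27).

Condition (14) implies $\operatorname{spr}(2[D/m]K^{-1})<1$, and thus $K-[I^*/m]\succeq K/2$. From (3) and $\tilde v=\tilde\nu+\epsilon$ we get

$$
\dot\Psi+\tfrac12\tilde\nu^\top K\tilde\nu\ \lesssim\ \|\tilde\nu\|\big(\|\tilde I\|+\|\tilde f\|+\|\epsilon\|\big).
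$$

Let $Y>0$ be an eventual bound for the last bracket. By Step 1 and (24), it can be taken of order $\eta$. Outside a ball $\|\tilde\nu\|\lesssim Y$, the function $\Psi$ decreases at a rate bounded away from zero. For small $\eta$ the ball has radius less than $a$, so $\Psi\lesssim\eta Y^2$ inside it. Hence $\Psi\lesssim\eta Y^2$ eventually, and (27) gives $N_\nu\lesssim Y$. Taking the infimum over $Y$, we obtain

$$
N_\nu\lesssim\Lambda+N_\epsilon\lesssim\eta. \tag{28}
$$

In particular, for small $\eta$ no saturation is active at large times.

*Step 3: convergence.* Without saturation, $\|\tilde\sigma\|\lesssim\eta\|\tilde\nu\|$. Substitute

$$
m_k\tilde I_k=\tilde\sigma_k-\zeta_k+(\zeta_k-\tilde z_k) \tag{29}
$$

into (25) to obtain

$$
\dot\zeta_k=\frac{v_k}{m_k}\big(-\zeta_k+\tilde\sigma_k+(\zeta_k-\tilde z_k)-m_k\varrho_k\big).
$$

By (26), $\limsup|\zeta_k|\le\limsup|\tilde\sigma_k|+m_k\Lambda(\pi'_k+\pi''_k)$. Returning to (29), we find

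$$
(1-\theta)\Lambda\lesssim\eta N_\nu. \tag{30}
$$

The input of (16) is $\lesssim\eta^{-1}(\|\tilde I\|+\|\tilde f\|+\|\tilde v\|)$ in norm. Therefore

$$
N_\epsilon\lesssim\eta(\Lambda+N_\nu+N_\epsilon). \tag{31}
$$

Together, (28), (30) and (31) give $\Lambda+N_\epsilon\lesssim\eta(\Lambda+N_\epsilon)$. For small $\eta$ all three upper limits vanish. Convergence of $z$, of the loop currents and of $v^d$ follows.

*Step 4: stability.* Near the equilibrium no saturation is active and $\Psi$ is quadratic. The first inequality of (28), and inequalities (30) and (31), came from input-to-state estimates for $\Psi$, $\zeta$, (16) and the loop currents. They therefore also hold for suprema over $[0,t]$, after adding a multiple of the initial deviation. That multiple may depend on $\eta$. The same elimination bounds the whole deviation by a multiple of its initial value. For small initial deviations the saturations are thus never reached, and Lyapunov stability follows. $\square$

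By Proposition 1(b), Propositions 6 and 7 apply in the homogeneous case to every positive power rating strictly inside the limit of existence of equilibria.

### 4.5 The least reserve

Combining the lower bound with the design gives the main result.

**Proposition 8.** *Suppose that $\mu_+<\alpha$ and $q:=\max_k(MD)_k/V_k<1$. Then*

$$
E\,\Phi(\alpha+\mu_-)-\frac{2\delta}{\alpha}\Big(1+\frac{\ell\delta}{\alpha}\Big)W\ \le\ S^\star\ \le\ (E+\alpha)\,\Phi(\alpha-\mu_+)+\frac{4W}{1-q}. \tag{32}
$$

*The upper bound is achieved, up to an arbitrarily small excess, by the converters (5) under the decentralized law (15).*

*Proof.* The lower bound is Proposition 3. Since $[D/V]MD\le qD$, Assumption A holds. Take $b=0$, and choose $m_k$ slightly larger than

$$
\max\Big\{\frac{\bar V\hat Q_k(\alpha-\mu_+)}{\hat D_k},\ \frac{2\varphi_k}{1-q}\Big\}. \tag{33}
$$

Then $([D/V]M+2[D/m]K^{-1})D<D$, so (14) holds. By Propositions 6 and 7, CO1 and CO2 are met with total reserve at most $(1+2\eta)\sum_km_kD_k$. Bound the maximum in (33) by the sum, use $D^\top\varphi=2W$, and let $\eta\to0$. $\square$

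**Corollary 9.** *Fix the network and the rated currents.*

(a) *In the homogeneous case, with $\alpha$ fixed,*

$$
S^\star=E\,\Phi(\alpha)+O(1)\qquad\text{as }E\to\infty .
$$

(b) *For arbitrary lines and the flat band,*

$$
S^\star\sim\frac E\alpha\,W\qquad\text{as }\alpha\to\infty\text{ and }E/\alpha\to\infty .
$$

*Both statements remain true if only decentralized controllers are allowed.*

*Proof.* In (a), $\mu_\pm=0$, the number $\delta$ is fixed, and $q\to0$. In (b), $\delta=\alpha$ and $\Phi(a)=W/a$ by (8). Moreover $\mu_\pm$ do not depend on $\alpha$ or $E$, and $q=\mu_+/(E-\alpha)\to0$. Apply (32). $\square$

**Remark.** Within a flat band, a plain capacitor $C_k$ provides a reserve of at most $2C_kE\alpha$. In the regime of Corollary 9(b), protection by capacitors alone therefore needs an installed energy

$$
\sum_k\tfrac12C_kE^2\ \ge\ \big(\tfrac14-o(1)\big)(E/\alpha)^2\,W .
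$$

When $C_k$ and $C_k^d$ are small, the dampers need only about $(E/\alpha)W$.

### 4.6 Reserve versus standing losses

A damper can also save storage by dissipating power in steady state, so that current is already flowing when the load rises. For $0\le\beta<\mathbf 1^\top D$, let $S^\star(\beta)$ be the least total reserve when CO2 is relaxed to let the dampers draw a total current of at most $\beta$ at equilibrium. Let $s_\beta\in(0,\bar\varphi]$ solve $G(s_\beta)=\beta$.

**Proposition 10.** *In the homogeneous case, with the network, $D$, $\alpha$ and $\beta$ fixed,*

$$
S^\star(\beta)=E\int_0^\infty\frac{\alpha\,\big(G(s)-\beta\big)_+}{(\alpha+\rho s)^2}\,ds+O(1)\qquad\text{as }E\to\infty. \tag{34}
$$

*This value is achieved by the law (15), together with a controlled resistor at each bus that dissipates $\big(V_kg_k(s_\beta)-P_k\big)_+$ using a measurement of the local load.*

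*Proof.* For the lower bound, start at the zero-load equilibrium and apply $P=[V]D$. By (4), $I(0)\ge0$, and by assumption $\mathbf 1^\top I(0)\le\beta$. The band gives $|i_e|\le2\delta/r_e$ at all times, so

$$
P_k-v_kI_k=E(D_k-I_k)+O(1).
$$

Use the weights $\omega$ of Proposition 3, set to zero once $s(t)\ge s_\beta$. Inequality (10) still holds. Since $f=0$, so does (12) while $s(t)<s_\beta$, and there $\omega^\top I(0)\le\beta$. Integration gives the lower bound in (34).

For the upper bound, put $b^\circ:=g(s_\beta)$. The resistors draw a total current of at most $\mathbf 1^\top b^\circ=\beta$. They turn the load into $\max(P_k,V_kb_k^\circ)$, which satisfies (13) with $b=[V]b^\circ/\bar V$. Thus $\hat D=D-b^\circ+O(1/E)$.

For each $s$, the entries of $g(s)-b^\circ$ are either all nonnegative or all nonpositive. Hence Proposition 2(c) gives, for every $A$,

$$
(D-b^\circ)^\top w^A-sc_A\le(g(s)-b^\circ)^\top w^A\le(G(s)-\beta)_+ .
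$$

Applying Proposition 2(c) to $\hat D$, we get $\hat G(s)\le(G(s)-\beta)_++O(1/E)$. Also $\hat G(s)=0$ for $s\ge\bar\varphi$, because $K^{-1}\hat D\le\varphi$.

Choose $m_k$ slightly larger than (33). By Propositions 6 and 7, the total reserve exceeds $\bar V\sum_k\hat Q_k(\alpha)+4W/(1-q)$ by as little as we wish. This quantity is at most the right side of (34). $\square$

The single path (6) thus gives both the placement of the storage and the placement of the standing losses. The strategy of Machado et al. (2018), which keeps the full current flowing at every load, corresponds to the endpoint $\beta\to\mathbf 1^\top D$, where the leading term of (34) vanishes.

## 5. Numerical Illustration

The figures below are evaluations of the formulas above, not simulations. Take $E=800$ V, $\alpha=8$ V, and three buses with $D=(100,50,150)$ A. The lines are 0–1, 1–2, 1–3 and 2–3, each with $L_e=100\ \mu$H and $r_e=10$ mΩ. The network is homogeneous, with $\rho=100\ \mathrm s^{-1}$ and $\ell=3$. Its rated power is about 236 kW.

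The path (6) has three segments.

| $s$ (mWb) | $A(s)$ | $w$ | $L_eKw$ |
|---|---|---|---|
| 0 to 10 | $\{1,2,3\}$ | $(1,1,1)$ | $(1,0,0)$ |
| 10 to 25 | $\{2,3\}$ | $(2/3,1,1)$ | $(0,1/3,1/3)$ |
| 25 to 41.67 | $\{3\}$ | $(3/5,4/5,1)$ | $(0,0,3/5)$ |

This gives $W=5.58$ J, $Q(\alpha)=(0.0577,\,0.0889,\,0.3818)$ C and $E\Phi(\alpha)=423$ J. The first term of (33) dominates at every bus. The decentralized design therefore needs reserves of about 46.7 J, 71.9 J and 308.5 J, or 427 J in total.

By (9), no controller can manage with less than 328 J. To provide even that reserve within the band, plain capacitors would have to exceed 20 mF and store about 6.5 kJ.

A standing current of $\beta=30$ A is best placed entirely at bus 3. It lowers the leading term from 423 J to 344 J, at the cost of dissipating about 24 kW at zero load.

## 6. Conclusions and Future Work

We have bounded from both sides the energy reserve needed to protect a DC network, with a damper at every bus, against arbitrary variations of its CPLs. In the narrow-band regimes of Corollary 9, the bounds agree to leading order and a static decentralized law is optimal to that order. For lines with a common time constant, the same obstacle problem gives the leading-order trade-off between reserve and standing losses.

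The following questions remain open.

- Find the exact least reserve for a wide band, and for unequal line time constants when resistive drops are comparable with the tolerance.
- Decide whether the factor $\ell$ in (9) can be removed without restricting reverse currents.
- Quantify the extra reserve required by converter losses, current limits and finite switching frequency, which the high-gain design above does not account for.
- Treat networks in which only some buses carry a damper.
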